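# Learning large-margin output codes from a few small binary problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much work a binary learner must do to solve a problem with $k$ classes. We assume that the learner is a black box which minimizes training error over a class of VC-dimension $d$, and that some unknown output code over this class classifies the data with margin $\gamma$. We give a boosting algorithm that reaches expected training error $\epsilon$ with about $(d/\gamma^2)\log(k/\epsilon)$ calls, each on about $d^3/\gamma^4$ examples. The factors omitted are powers of $\log(2d/\gamma)$. The total cost of weak learning is thus logarithmic in $k$, although the booster's own bookkeeping and training set are not. We also prove lower bounds for all black-box reductions. When $d\le k$, and $k$, $d$, $1/\gamma$ and the training set size are polynomially related, our bounds determine the trade-off between the number and the size of the calls, up to logarithmic factors in both. For large $k$ this trade-off has a jump: as the size passes $d^3/\gamma^4$, the number of calls needed falls from about $k/d$ to about $d/\gamma^2$.

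## 1 INTRODUCTION

An output code turns a multiclass problem into binary ones. Each binary problem is defined by a *coloring* of the $k$ labels with two colors, and the resulting hypotheses vote on the label of a new instance. The method is due to Dietterich and Bakiri [8]. Schapire [21] combined it with boosting [10] in the algorithm ADABOOST.OC, and many variants followed [1, 11, 15]. His aim was to use an ordinary error-based weak learner, unmodified, and to avoid the factor of $k$ that multiclass weak learners typically cost.

ADABOOST.OC needs only $O(\log k)$ rounds if the weak learner has a constant edge over random guessing on the colorings that the booster picks. Recent rates for factorized boosting [24] rest on an assumption of the same kind. When there are many classes, however, most colorings are nearly unlearnable. Daniely, Sabato and Shalev-Shwartz [6] showed that, on a random coloring of balanced classes, the best edge in a class of VC-dimension $d$ is typically $O(\sqrt{d/k})$. With this edge the bound calls for at least order $k/d$ rounds, and the factor of $k$ has returned.

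It is more reasonable to assume only that a good code *exists*, meaning that some weighted vote of colorings and hypotheses is correct with margin $\gamma$. This is the minimal weak-learning condition of Mukherjee and Schapire [19], specialized to output codes. The difficulty is that the good colorings are hidden among $2^k$ others. One can search for a hypothesis and its votes together [15, 23], but this requires access to the inside of the weak learner. Some formulations of code design are NP-complete [5].

Other results suggest that a price polynomial in $k$ must be paid somewhere. Brukhim et al. [4] studied weak learners that minimize multiclass error. They proved that, under typical limits on the number of calls, such a learner needs a number of examples polynomial in $k$. Bounds independent of $k$ are known [3] when the weak hypotheses name the exact label with probability bounded away from zero. A two-valued hypothesis cannot do this on many balanced classes.

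In this paper, we show that a binary weak learner need not pay this price. If a code with margin $\gamma$ exists, then about $(d/\gamma^2)\log k$ calls suffice, and *the size of each call does not depend on $k$*. We know of no earlier black-box method whose guaranteed cost under this assumption is sublinear in $k$.

On each round, the algorithm samples $s$ labels, colors them at random, and trains the weak learner on the resulting problem. It then discards the coloring and fits new votes, for all $k$ labels, to the hypothesis returned. The hidden code guarantees an edge of about $\gamma/\sqrt s$ on the random problem. To attain even this small edge, a hypothesis must be correlated with the sampled labels, with mean squared correlation about $\gamma^2/d$. Specializing to those particular labels can account for only about $d/s$ of this. Once $s$ exceeds $d^2/\gamma^2$, the hypothesis must therefore be useful for the population of labels as a whole.

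Refitting the votes is an existing idea. Li [16] alternates between training a hypothesis and repartitioning the labels. Joly, Wehenkel and Geurts [14] fit trees to a random projection of the outputs and then refit the output weights, and Iosipoi and Vakhrushev [13] use sketches similarly. The new ingredient here is the proof that the weak hypothesis generalizes across labels, and the resulting bound on total cost.

We also show that the threshold in this argument is real. Table 1 gives the number of calls that are necessary for any black-box reduction and sufficient for ours.

| examples per call, $N$ | optimal number of calls |
|---|---|
| $N\ll d/\gamma^2$ | more than polynomial |
| $d/\gamma^2\ll N\le d^2/\gamma^2$ | $k/\gamma^2$ |
| $d^2/\gamma^2\le N\ll d^3/\gamma^4$ | $kd^2/(\gamma^4N)+d/\gamma^2$ |
| $N\gg d^3/\gamma^4$ | $d/\gamma^2$ |

Table 1: The worst-case cost of reaching constant generalization error, for $d=k^a$ and $\gamma=k^{-b}$ with fixed $0<a\le1$ and $b>0$, and training sets of size polynomial in $k$. The entries, and the signs $\ll$ and $\gg$, hide powers of $\log k$.

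Section 2 derives the algorithm and bounds its error, including a version for data that no code classifies correctly. Section 3 proves the lower bounds.

## 2 THE NEW ALGORITHM

We are given examples $(x_1,y_1),\ldots,(x_m,y_m)$ in $X\times Y$, where $|Y|=k\ge2$. The class $\mathcal H$ consists of functions $X\to\{-1,+1\}$, is closed under negation, and has VC-dimension at most $d$, where $d\ge1$. The *edge* of $h$ on a weighted set of binary examples $(x,z)$ is the weighted average of $z\,h(x)$. The weak learner returns a member of $\mathcal H$ with the largest edge, that is, with the smallest error. Ties may be broken in any way. We relax this requirement at the end of Section 2.3.

The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line. Constants with subscripts are fixed.

### 2.1 REVIEW OF OUTPUT CODES AND PSEUDOLOSS

A *code* is a function
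$$F^*(x,\ell)=\sum_j\alpha_j\,h_j(x)\,\mu_j(\ell),$$
where $h_j\in\mathcal H$, each $\mu_j:Y\to\{-1,+1\}$ is a coloring, and the weights $\alpha_j\ge0$ sum to one. It has *margin* $\gamma\in(0,1]$ on an example $(x,y)$ if
$$F^*(x,y)-F^*(x,\ell)\ge\gamma\quad\text{for all }\ell\ne y.$$
A training set or distribution has margin $\gamma$ if a single code has this margin on all of its examples. Constant margin is compatible with very large $k$. For instance, let $\mathcal H$ consist of the signed coordinates of $\{-1,+1\}^n$, and let the classes be small balls around the $2^{\Omega(n)}$ words of a good error-correcting code.

Like ADABOOST.OC, our algorithm maintains a distribution $\tilde D$ over pairs $(i,\ell)$ of an example and a rival label. The pseudoloss of a hypothesis $h$ with a coloring $\mu$ is
$$\tfrac12-\tfrac14\,\mathbf E_{\tilde D}\big[h(x_i)(\mu(y_i)-\mu(\ell))\big].$$
Define
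$$g(\tilde D)=\max_{h,\mu}\ \mathbf E_{\tilde D}\big[h(x_i)(\mu(y_i)-\mu(\ell))\big].$$
If the training set has margin $\gamma$, then averaging over the terms of the code gives $g(\tilde D)\ge\gamma$ for every $\tilde D$ supported on pairs with $\ell\neq y_i$. The converse holds by the minimax theorem. So the margin assumption says exactly that a useful coloring always exists.

### 2.2 FITTING THE VOTES

We first measure how much progress can be made with a given hypothesis. Let $\tilde D$ be any distribution on $\{1,\ldots,m\}\times Y$. Define a distribution $P$ on triples (label, instance, sign) by drawing $(i,\ell)\sim\tilde D$ and producing

- $(y_i,x_i,+1)$ with probability $1/4$;
- $(\ell,x_i,-1)$ with probability $1/4$;
- a uniformly random label, the instance $x_i$, and an independent random sign with probability $1/2$.

Let $\pi$ be the marginal distribution of the label. The third case serves only to ensure that $\pi(\ell)\ge1/(2k)$. Conditioned on a label $\ell$, the distribution $P$ is a binary problem. We write
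$$u_h(\ell)=\mathbf E_P[z\,h(x)\mid\ell]\in[-1,1]$$
for the edge of $h$ on that problem. For $v:Y\to\mathbb R$, let $\|v\|_\pi^2=\sum_\ell\pi(\ell)v(\ell)^2$. The definition of $P$ gives
$$\mathbf E_{\tilde D}\big[h(x_i)(v(y_i)-v(\ell))\big]=4\sum_\ell\pi(\ell)v(\ell)u_h(\ell),\tag{1}$$
$$\mathbf E_{\tilde D}\big[v(y_i)^2+v(\ell)^2\big]\le4\|v\|_\pi^2.\tag{2}$$
In particular, $g(\tilde D)=4\max_h\sum_\ell\pi(\ell)|u_h(\ell)|$.

We let $h$ cast the real-valued vote $\frac14h(x)u_h(\ell)$ for label $\ell$, in the manner of confidence-rated boosting [22]. The lead of $y_i$ over $\ell$ then changes by
$$\Delta(i,\ell)=\tfrac14h(x_i)\big(u_h(y_i)-u_h(\ell)\big).$$
We have $|\Delta|\le1/2$. By Eq. (1), $\mathbf E_{\tilde D}\Delta=\|u_h\|_\pi^2$, and by Eq. (2), $\mathbf E_{\tilde D}\Delta^2\le\frac12\|u_h\|_\pi^2$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$,
$$\mathbf E_{\tilde D}\,e^{-\Delta}\le1-\tfrac12\|u_h\|_\pi^2.\tag{3}$$

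What we need from the weak learner is therefore a hypothesis with large $\|u_h\|_\pi$. Figure 1 shows the algorithm, which we call ADABOOST.SC (for "sampled classes").

---

Given: examples $(x_1,y_1),\ldots,(x_m,y_m)$ and positive integers $s,N,T$.
Initialize $F_0=0$.
For $t=1,\ldots,T$:

1. Let $\tilde D_t(i,\ell)$ be proportional to $\exp\big(F_{t-1}(x_i,\ell)-F_{t-1}(x_i,y_i)\big)$ for $\ell\ne y_i$, and zero for $\ell=y_i$. Form $P$ and $\pi$ from $\tilde D_t$.
2. Draw labels $\ell_1,\ldots,\ell_s$ from $\pi$ and uniform colors $\sigma_1,\ldots,\sigma_s\in\{-1,+1\}$, all independently.
3. Draw $N$ independent binary examples. For each, pick $j$ uniformly from $\{1,\ldots,s\}$, draw $(x,z)\sim P(\cdot\mid\ell_j)$, and use $(x,\sigma_jz)$.
4. Call the weak learner on these examples, equally weighted, to get $h_t$.
5. For all $\ell\in Y$, set $F_t(x,\ell)=F_{t-1}(x,\ell)+\frac14h_t(x)u_{h_t}(\ell)$.

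Output $H_{\rm final}(x)=\arg\max_\ell F_T(x,\ell)$.

Figure 1: The algorithm ADABOOST.SC.

---

### 2.3 GENERALIZING ACROSS LABELS

The analysis of steps 2–4 uses two standard facts about a class of VC-dimension at most $d$.

- On $N$ independent examples, the largest difference between an empirical edge and the corresponding true edge has expectation at most $C\sqrt{d/N}$ [7].
- For every distribution $Q$ on $X$ and every $0<\tau\le1$, there is a set $G\subseteq\mathcal H$ with $|G|\le e(d+1)(2e/\tau)^d$ such that each $h\in\mathcal H$ differs from some member of $G$ with $Q$-probability at most $\tau$ [12].

Let $C_0$ be a sufficiently large absolute constant. Put $\Lambda=d\ln N$ and
$$R=\begin{cases}\Lambda&\text{if }s\ge C_0\Lambda^2/\gamma^2,\\[2pt] \min\{s,\Lambda\}\left(1+\dfrac{k\ln(kN)}{s}\right)&\text{otherwise.}\end{cases}\tag{4}$$

**Lemma 1** *Let $\tilde D$ be any distribution on $\{1,\ldots,m\}\times Y$ with $g(\tilde D)\ge\gamma$, and let $N\ge C_0sd/\gamma^2$. Then the hypothesis $\hat h$ produced by steps 2–4 satisfies $\mathbf E\|u_{\hat h}\|_\pi^2\ge c\gamma^2/R$.*

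**Proof.** Only the values of hypotheses on the training instances matter, so we may regard $\mathcal H$ as finite. Write
$$Z_h=\frac1s\sum_{j=1}^s\sigma_ju_h(\ell_j),\qquad\|v\|_s^2=\frac1s\sum_{j=1}^sv(\ell_j)^2.$$
Given the labels and colors, $Z_h$ is the true edge of $h$ on the distribution sampled in step 3.

*The returned hypothesis has an edge.* Choose $h^*$ with $\sum_\ell\pi(\ell)|u_{h^*}(\ell)|\ge\gamma/4$. Khintchine's inequality, $\mathbf E|\sum_j\sigma_ja_j|\ge(\sum_ja_j^2/3)^{1/2}$, gives
$$\mathbf E|Z_{h^*}|\ge\frac{\mathbf E\|u_{h^*}\|_s}{\sqrt{3s}}\ge\frac{\mathbf E|u_{h^*}(\ell_1)|}{\sqrt{3s}}\ge\frac{\gamma}{7\sqrt s}.$$
The empirical edge of $\hat h$ is at least that of $h^*$ and that of $-h^*$. By the first fact above,
$$\mathbf EZ_{\hat h}\ge\frac\gamma{7\sqrt s}-C\sqrt{d/N}.\tag{5}$$

*It is correlated with the sampled labels.* Fix $\ell_1,\ldots,\ell_s$, and let $Q$ be the distribution of an instance drawn in step 3. Note that $Q$ does not depend on the colors. By Jensen's inequality, $\|u_h-u_{h'}\|_s^2\le4\,Q(h\ne h')$. The second fact, with $\tau=1/(4N^2)$, gives a set $G$ with $\ln|G|\le C\Lambda$ such that every $h$ has a neighbor $h'\in G$ with $\|u_h-u_{h'}\|_s\le1/N$. Let
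$$V=\max_{h\in G}\frac{sZ_h^2}{\|u_h\|_s^2},$$
where $0/0=0$. The Cauchy–Schwarz inequality gives $V\le s$. Hoeffding's inequality, applied to the colors, gives $\Pr[V>t]\le2|G|e^{-t/2}$. Hence $\mathbf EV\le C\min\{s,\Lambda\}$.

Passing from any $h$ to its neighbor and back shows that
$$Z_h\le\sqrt{V/s}\,\|u_h\|_s+2/N.$$
We apply this to $\hat h$ and use Eq. (5) and Cauchy–Schwarz. For $C_0$ large,
$$\sqrt{\mathbf EV\cdot\mathbf E\|u_{\hat h}\|_s^2/s}\ \ge\ \frac\gamma{7\sqrt s}-C\sqrt{d/N}-\frac2N\ \ge\ \frac\gamma{8\sqrt s}.$$
Therefore
$$\mathbf E\|u_{\hat h}\|_s^2\ge\frac{c\gamma^2}{\min\{s,\Lambda\}},\tag{6}$$
where $c$ does not depend on $C_0$. It remains to pass from $\|\cdot\|_s$ to $\|\cdot\|_\pi$.

*The first case of Eq. (4).* Let $f_h=u_h^2$, which takes values in $[0,1]$. We use symmetrization with an offset, as in [17]. Let $\ell_1',\ldots,\ell_s'$ be an independent copy of the labels, and let $\varepsilon_1,\ldots,\varepsilon_s$ be independent random signs. Using the identity $a-3b=2(a-b)-(a+b)$ and exchanging $\ell_j$ with $\ell_j'$ at random, we get
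$$\begin{aligned}\mathbf E\max_h\big(\|u_h\|_s^2-3\|u_h\|_\pi^2\big)&\le\mathbf E\max_h\frac1s\sum_j\big(f_h(\ell_j)-3f_h(\ell_j')\big)\\&\le2\,\mathbf E\max_h\frac1s\sum_j(2\varepsilon_j-1)f_h(\ell_j).\end{aligned}$$
Restricting the last maximum to $G$ lowers it by at most $6/N$. For fixed $h$ and fixed labels,
$$\mathbf E_\varepsilon\exp\Big(\tfrac12\sum_j(2\varepsilon_j-1)f_h(\ell_j)\Big)\le\prod_j\exp\Big(\tfrac12f_h(\ell_j)^2-\tfrac12f_h(\ell_j)\Big)\le1.$$
So the expected maximum over $G$ of $\sum_j(2\varepsilon_j-1)f_h(\ell_j)$ is at most $2\ln|G|$. Since $N\ge s$, it follows that
$$\mathbf E\|u_{\hat h}\|_s^2\le3\,\mathbf E\|u_{\hat h}\|_\pi^2+C\Lambda/s.$$
When $s\ge C_0\Lambda^2/\gamma^2$, the last term is at most half the right side of Eq. (6), and the claim follows.

*The second case of Eq. (4).* Let $K=6+(2k/s)\log_2(kN)$. A binomial variable is at least $t$ with probability at most $2^{-t}$, provided $t$ is at least six times its mean. Since $\pi(\ell)\ge1/(2k)$, with probability at least $1-1/N$ every label $\ell$ is drawn at most $Ks\pi(\ell)$ times. On this event $\|v\|_s^2\le K\|v\|_\pi^2$ for all $v$. Thus
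$$\mathbf E\|u_{\hat h}\|_s^2\le K\,\mathbf E\|u_{\hat h}\|_\pi^2+1/N.$$
The term $1/N\le\gamma^2/(C_0s)$ is again at most half the right side of Eq. (6). ∎

Lemma 1 also turns an error-based learner into a pseudoloss-based one, with no access to its source code. By Eq. (1), the hypothesis $\hat h$ with the coloring $\operatorname{sign}(u_{\hat h})$ has pseudoloss at most $\frac12-\|u_{\hat h}\|_\pi^2$.

Exact minimization was used only to obtain Eq. (5). Suppose the weak learner merely returns a member of $\mathcal H$ whose edge is at least $\theta$ times the best edge, less $\sqrt{d/N}$, for some $\theta\in(0,1]$. Then Eq. (5) holds with $\theta\gamma$ in place of $\gamma$. All results of Section 2 follow, with the same substitution in the parameters and the bounds.

### 2.4 THE ERROR OF THE FINAL HYPOTHESIS

Combining Eq. (3) with Lemma 1 gives our main theorem.

**Theorem 1** *Suppose the training set has margin $\gamma$ and $N\ge C_0sd/\gamma^2$. Then the expected training error of* ADABOOST.SC *after $T$ rounds is at most*
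$$(k-1)\exp(-c\gamma^2T/R).$$
*In particular, for a suitable absolute constant $C_1$, take*
$$s=\left\lceil\frac{C_1d^2\ln^2(2d/\gamma)}{\gamma^2}\right\rceil,\qquad N=\left\lceil\frac{C_0sd}{\gamma^2}\right\rceil=O\!\left(\frac{d^3\ln^2(2d/\gamma)}{\gamma^4}\right).\tag{7}$$
*Then, for $0<\epsilon<1$, expected training error $\epsilon$ is reached after*
$$T=O\!\left(\frac{d\ln(2d/\gamma)}{\gamma^2}\,\ln\frac k\epsilon\right)$$
*calls to the weak learner.*

**Proof.** Let
$$\Phi_t=\frac1m\sum_i\sum_{\ell\ne y_i}\exp\big(F_t(x_i,\ell)-F_t(x_i,y_i)\big).$$
Then $\Phi_0=k-1$, and the training error is at most $\Phi_T$, even if ties count as errors. The ratio $\Phi_t/\Phi_{t-1}$ is the left side of Eq. (3) for $\tilde D_t$ and $h_t$. Since $g(\tilde D_t)\ge\gamma$, Lemma 1 shows that the expectation of this ratio, given the earlier rounds, is at most $1-c\gamma^2/R$. This proves the first claim.

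Under Eq. (7), $\ln N\le C\ln(C_1)\ln(2d/\gamma)$. For $C_1$ large, the first case of Eq. (4) therefore applies, and $R=O(d\ln(2d/\gamma))$. ∎

With these parameters the weak learner sees $NT$ examples in all. When $k$ is much larger than $NT$, most classes never appear in its input. The booster's bookkeeping is $O(mk)$ arithmetic operations per round, as in ADABOOST.OC, plus the cost of sampling and of evaluating $h_t$.

We next bound the generalization error, under the usual measurability conventions. Suppose the examples are drawn independently from a distribution with margin $\gamma$, and let $T=\lceil CR\gamma^{-2}\ln(2mk/\delta)\rceil$. By Markov's inequality, the training error is zero with probability at least $1-\delta/2$.

On any $2m$ examples, Sauer's lemma allows at most $(2m+1)^{dT}$ behaviors of $h_1,\ldots,h_T$. Given these, the set of errors is determined by fewer than $2mk$ homogeneous linear inequalities in the $kT$ votes. It thus has at most $(2mk+1)^{kT}$ possible values. By the double-sample bound [2], with probability at least $1-\delta$ the generalization error is
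$$O\!\left(\frac{(k+d)\,T\ln(mk)+\ln(2/\delta)}m\right).$$
Under Eq. (7), generalization error $\epsilon$ is therefore reached with $\tilde O\big((k+d)d/(\gamma^2\epsilon)\big)$ training examples and
$$O\!\left(\frac{d\ln(2d/\gamma)}{\gamma^2}\ln\frac{kd}{\gamma\epsilon\delta}\right)$$
calls. For smaller $N$, the choice $s=\lfloor\gamma^2N/(C_0d)\rfloor$ and the second case of Eq. (4) give the other upper bounds in Table 1.

### 2.5 DATA WITHOUT A MARGIN

The same method applies to arbitrary data if we compete with the best code in log loss,
$$L(F)=\frac1m\sum_i\ln\sum_{\ell\in Y}\exp\big(F(x_i,\ell)-F(x_i,y_i)\big).$$
We make two changes to Figure 1. In step 1, we use
$$\tilde D_t(i,\ell)=\frac1m\cdot\frac{e^{F_{t-1}(x_i,\ell)}}{\sum_{\ell'}e^{F_{t-1}(x_i,\ell')}}$$
for every $\ell\in Y$. After step 5, we multiply $F_t$ by a number in $[0,1]$ chosen to minimize $L$.

**Theorem 2** *Let $0<\epsilon\le B$, put $\gamma=\epsilon/B$, and choose $s$ and $N$ by Eq. (7). For every training set and every code $F^*$, the expected number of rounds until the modified algorithm has $L(F_t)\le L(BF^*)+\epsilon$ is $O\big(d\ln(2d/\gamma)\ln k/\gamma^2\big)$.*

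**Proof.** By Jensen's inequality and Eq. (3), round $t$ lowers $L$ by at least $\frac12\|u_{h_t}\|_\pi^2$. The rescaling ensures that $\langle\nabla L(F_{t-1}),F_{t-1}\rangle\le0$. By convexity,
$$L(F_{t-1})-L(BF^*)\le-B\langle\nabla L(F_{t-1}),F^*\rangle=B\,\mathbf E_{\tilde D_t}\big[F^*(x_i,y_i)-F^*(x_i,\ell)\big]\le B\,g(\tilde D_t).$$
Until the goal is reached, we thus have $g(\tilde D_t)\ge\gamma$. By Lemma 1, each such round lowers $L$ by at least $c\gamma^2/R$ in conditional expectation. The total decrease is at most $L(0)=\ln k$. ∎

## 3 LOWER BOUNDS

We now compare ADABOOST.SC with all other ways of using the weak learner. An *$(m,T,N)$-reduction* is a randomized procedure that knows $X$, $Y$, $d$ and $\gamma$, but not $\mathcal H$. It receives $m\ge1$ independent examples and makes at most $T$ adaptive calls, where $T\ge1$. Each call may use any $N$ or fewer instances of $X$, with any binary labels and weights. We allow $N=\infty$. The reduction sees the complete table of each hypothesis returned, has unlimited computation, and may output any function $X\to Y$. This covers one-against-all, all-pairs, label trees and learned codes.

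The reduction *succeeds* if its generalization error is at most $1/2$ with probability at least $1/2$. This must hold for every finite $X$, every class $\mathcal H$ as in Section 2, every exact error minimizer for $\mathcal H$, and every distribution with margin $\gamma$.

**Theorem 3** *There are absolute constants $c_2,C_2>0$ with the following property. Let $\lambda=\ln(Td/\gamma)$, and suppose that*
$$C_2\ln(kmT/\gamma)\le d\le k\qquad\text{and}\qquad\gamma^2\lambda\le c_2.$$
*If an $(m,T,N)$-reduction succeeds, then:*

*(a) $T\ge c_2\,d\ln k/(\gamma^2\lambda)$;*

*(b) $N\ge c_2\,d/(\gamma^2\lambda)$;*

*(c) if $N\le c_2\,d^3/(\gamma^4\lambda^2\ln^2k)$, then*
$$T\ge\frac{c_2\,k}{\gamma^2\lambda^2}\min\left\{1,\frac{d^2}{\gamma^2N}\right\}.$$

These are the lower bounds in Table 1. To prove them, we hide a good code among *decoys*, which do at least as well on every call but reveal little about the labels. Noisy copies of the label were used as weak hypotheses in Freund's lower bound for binary boosting [9]. Okoroafor [20] hides planted functions from an error minimizer in a similar way to bound the sample complexity of multicalibration.

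### 3.1 HIDING A CODE

In this section, norms and inner products are unweighted. We first need a lower bound on a tail probability, which we prove by the blocking method of Montgomery-Smith [18]. Let $c_0=1/120$.

**Lemma 2** *Let $h\in\{-1,+1\}^n$ have independent coordinates with means in $[-\frac12,\frac12]$. Let $\|v\|_\infty\le a$, and let $r\ge1$ be an integer. With probability at least $c_0^r$,*
$$\langle v,h-\mathbf Eh\rangle\ge c_0\big(\sqrt r\,\|v\|_2-ra\big).$$

**Proof.** For any vector $v$, the variable $S=\langle v,h-\mathbf Eh\rangle$ has mean zero and satisfies
$$\tfrac34\|v\|_2^2\le\mathbf ES^2\le\|v\|_2^2,\qquad\mathbf ES^4\le3\|v\|_2^4.$$
Hölder's inequality gives $\mathbf E|S|\ge\frac38\|v\|_2$, so $\mathbf E\max\{S,0\}\ge\frac3{16}\|v\|_2$. The Paley–Zygmund inequality then gives $\Pr[S\ge c_0\|v\|_2]\ge c_0$.

Now divide the coordinates into $r$ blocks, always adding the next coordinate to the block on which $v$ has the smallest norm. The squared norms of the blocks differ by at most $a^2$, so each norm is at least $\|v\|_2/\sqrt r-a$. Apply the preceding bound to each block independently. ∎

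Let $c_1$ be a small absolute constant, and set
$$r=\lfloor c_1d\rfloor,\qquad\kappa=5\gamma\sqrt\lambda,\qquad\eta=\frac{c_0}2\sqrt{r/N}.$$
We choose $C_2$ large and $c_2$ small after fixing $c_1$. The hypotheses of Theorem 3 give $\ln d\le\lambda\le d/C_2$, so we may assume
$$k\ge d\ge256,\qquad r\ge\ln k,\qquad r\ge96\lambda,\qquad\sqrt{6\lambda}\le\tfrac12c_0\sqrt r,\qquad\kappa\le\tfrac18.$$
The next lemma reduces the theorem to a question about vectors in $\mathbb R^Y$.

**Lemma 3** *Assume the hypotheses of Theorem 3. Let $\mathcal B\subseteq[-\frac12,\frac12]^Y$ be a nonempty set of at most $e^{3r}$ vectors such that*
$$\kappa\|W\|_2\le\max_{b\in\mathcal B}\langle b,W\rangle+\eta\|W\|_1\quad\text{for all }W\in\mathbb R^Y.\tag{8}$$
*If the reduction succeeds, then $T\max_{b\in\mathcal B}\|b\|_2^2>\frac18k\ln k$.*

**Proof.** Suppose the last inequality fails. We construct a random problem.

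Let $X$ have $n=20(m+Td)$ points, with the uniform distribution. Choose labels $y(x)$ independently and uniformly from $Y$. For $b\in[-\frac12,\frac12]^Y$, let $\nu_b$ be the distribution of a hypothesis whose values are independent with $\mathbf Eh(x)=b(y(x))$. Given the labels, draw the following independently:

- *Decoys.* For each $b\in\mathcal B$, draw $M=\lceil4n^2/\tau\rceil$ hypotheses from $\nu_b$, where $\tau=(c_0/4)^r$.
- *The hidden code.* For $j=1,\ldots,J$, where $J=\lceil8\ln(20nk)/\gamma^2\rceil$, draw a uniform coloring $\mu_j$ and then a hypothesis $h_j^*$ from $\nu_{2\gamma\mu_j}$.

Let $\mathcal H$ consist of these hypotheses and their negations. For $c_1$ small and $C_2$ large, we have $J\le d/\gamma^2$ and $2(|\mathcal B|M+J)\le2^d$. Hence $\mathcal H$ has VC-dimension at most $d$.

The weak learner returns the first maximizer in a fixed ordering that lists the decoys and their negations first. By the *decoy run* we mean the run of the reduction, with the same examples and coins, in which the hidden hypotheses and their negations are removed from this list. We identify four events, each failing with probability at most $1/20$.

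*1. The distribution has margin $\gamma$.* For $\ell\ne y(x)$, the variables $h_j^*(x)(\mu_j(y(x))-\mu_j(\ell))$ are independent over $j$, lie in $[-2,2]$, and have mean $2\gamma$. Their average is below $\gamma$ with probability at most $e^{-J\gamma^2/8}$. Take a union bound over $x$ and $\ell$.

*2. For every $b\in\mathcal B$, every halfspace of $\nu_b$-measure at least $\tau$ contains a decoy.* Halfspaces cut out at most $2^{(n+1)^2}$ subsets of $\{-1,+1\}^X$. The failure probability is therefore at most $|\mathcal B|\,2^{(n+1)^2}e^{-\tau M}\le1/20$.

To use this event, describe a call by the vector $w\in\mathbb R^X$ of signed weights, so that the edge of $h$ is $\langle w,h\rangle$. Let $A$ consist of $r$ points with the largest values of $|w(x)|$, and let $a$ be the smallest of these values. Write $w=w_A+v$, where $w_A$ is the restriction of $w$ to $A$, and put
$$W(\ell)=\sum_{x:\,y(x)=\ell}v(x).$$
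A draw from $\nu_b$ agrees with the sign of $w$ throughout $A$ with probability at least $4^{-r}$ (we take the sign of zero to be $+1$). By Lemma 2, event 2 implies that for every $w$ and every $b\in\mathcal B$, some decoy has edge at least
$$\|w_A\|_1-c_0ra+c_0\sqrt r\,\|v\|_2+\langle b,W\rangle.\tag{9}$$

*3. On every call $w$ of the decoy run, every $\pm h_j^*$ has edge at most*
$$\|w_A\|_1-\tfrac14ra+\sqrt{6\lambda}\,\|v\|_2+\kappa\|W\|_2.\tag{10}$$
Given the labels, the decoy run is independent of the hidden code, so we may treat $w$ as fixed. By Hoeffding's inequality, each of the following fails with probability at most $e^{-3\lambda}$:

- $h_j^*$ disagrees with the sign of $w$ on at least $r/8$ points of $A$;
- $\langle\mu_j,W\rangle\le\sqrt{6\lambda}\,\|W\|_2$;
- $\langle v,h_j^*\rangle-2\gamma\langle\mu_j,W\rangle\le\sqrt{6\lambda}\,\|v\|_2$.

For the first and third we condition on $\mu_j$. In the first, each point disagrees with probability at least $1/4$, so the failure probability is at most $e^{-r/32}$. Together the three statements give the bound (10). The hypothesis $-h_j^*$ has the same distribution as $h_j^*$. There are at most $2JT\le2e^{2\lambda}$ cases, so the total failure probability is at most $6e^{-\lambda}\le1/20$.

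Since $v$ has at most $N$ nonzero entries, $\eta\|W\|_1\le\eta\|v\|_1\le\frac12c_0\sqrt r\,\|v\|_2$. By Eq. (8), the quantity (9) for the best $b$ is therefore at least the quantity (10). On events 2 and 3, induction on the calls shows that the real run is identical to the decoy run.

*4. The decoy run has error greater than $1/2$.* Fix the coins of the reduction and the training instances. Fix also a sequence of $T$ positions in the list of signed decoys. Let $H$ be the output when the hypotheses in these positions are supplied as answers, whatever the calls are. If the reduction is undefined on these answers, let $H$ be a fixed constant function.

The values of distinct decoys at a point $x$ are independent given $y(x)$. A sign with mean $t$ has relative entropy at most $t^2$ from a uniform sign. The mutual information between $y(x)$ and the supplied values at $x$ is thus at most
$$T\max_{b\in\mathcal B}\|b\|_2^2/k\le\tfrac18\ln k.$$
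Let $p_x$ be the largest posterior probability of a label given those values. Fano's inequality gives $\mathbf Ep_x\le\frac18+\ln2/\ln k\le\frac14$. The variables $p_x$ are independent.

Let $S$ count the points outside the training set on which $H$ is correct. Given the supplied tables and the training labels, these points are classified correctly independently, with probabilities at most $p_x$. Hence
$$\mathbf E\,2^S\le\mathbf E\prod_x(1+p_x)\le(5/4)^n,$$
and Markov's inequality gives $\Pr[S\ge0.4n]\le e^{-n/20}$. There are at most $2^{dT}$ sequences of positions, and $2^{dT}e^{-n/20}\le1/20$. With probability at least $19/20$, every sequence therefore gives accuracy below $0.4+m/n<1/2$. This includes the sequence that occurs in the decoy run.

All four events hold with probability at least $4/5$. Some fixed problem with margin $\gamma$ thus makes the reduction fail with probability at least $4/5$, so it does not succeed. ∎

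### 3.2 CHOOSING THE DECOYS

Each part of Theorem 3 follows from one choice of $\mathcal B$. We use the fact that the unit sphere of a $p$-dimensional space has a $\frac12$-net of at most $5^p$ unit vectors. For every $W$ in that space, some $\xi$ in the net has $\langle\xi,W\rangle\ge\frac12\|W\|_2$.

**Part (a).** Here the decoys are faintly correlated with many labels. Take an orthonormal basis of $\mathbb R^Y$ with entries at most $\sqrt{2/k}$ in absolute value, such as the discrete cosine basis. Divide it into $\lceil k/r\rceil\le2k/r$ groups of at most $r$ vectors. Let $\mathcal B$ consist of the vectors
$$b=2\kappa\sqrt{2k/r}\;\xi,$$
where $\xi$ ranges over a $\frac12$-net for the span of each group.

Then $|\mathcal B|\le k5^r\le e^{3r}$. By Cauchy–Schwarz, $\|\xi\|_\infty\le\sqrt{2r/k}$, so $\|b\|_\infty\le4\kappa\le\frac12$. Every $W$ has a projection of norm at least $\sqrt{r/(2k)}\,\|W\|_2$ on the span of some group. Hence some $b$ has $\langle b,W\rangle\ge\kappa\|W\|_2$, and Eq. (8) holds for every $N$. Since $\|b\|_2^2=8\kappa^2k/r$, Lemma 3 gives $T>r\ln k/(64\kappa^2)$, which proves (a).

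**Part (b).** Here the decoys are pure noise. If $N<c_2d/(\gamma^2\lambda)$, then $\kappa\le\eta$, and $\mathcal B=\{0\}$ satisfies Eq. (8). By Lemma 3 the reduction cannot succeed.

**Part (c).** Here each decoy specializes in a few labels. Let
$$p=\lfloor r/\ln k\rfloor,\qquad\beta=\frac{\kappa^2}{4\eta p}.$$
Then $1\le p\le k$ and
$$\beta^2\le C\gamma^4\lambda^2N\ln^2k/d^3,$$
so the assumption on $N$ gives $\beta\le\frac14$. For every set $U$ of $p$ labels, include in $\mathcal B$ all vectors
$$b=2\kappa\xi+\beta\sigma,$$
where $\xi$ lies in a $\frac12$-net for $\mathbb R^U$ and $\sigma\in\{-1,+1\}^U$, both extended by zero. We have $|\mathcal B|\le(10k)^p\le e^{3r}$ and $\|b\|_\infty\le\frac12$.

Given $W$, let $U$ index its $p$ largest entries in absolute value. Every other entry has absolute value at most $\|W_U\|_1/p$. Therefore
$$\begin{aligned}\kappa\|W\|_2&\le\kappa\|W_U\|_2+\kappa\sqrt{\|W_U\|_1\|W\|_1/p}\\&\le\kappa\|W_U\|_2+\beta\|W_U\|_1+\eta\|W\|_1,\end{aligned}$$
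where the second step uses $\kappa^2/p=4\beta\eta$ and the inequality of arithmetic and geometric means. The sum of the first two terms is at most $\langle b,W\rangle$ for a suitable $b\in\mathcal B$, so Eq. (8) holds. Finally,
$$\|b\|_2^2\le8\kappa^2+2\beta^2p\le C\gamma^2\lambda^2\ln k\cdot\max\left\{1,\frac{\gamma^2N}{d^2}\right\}.$$
Lemma 3 now gives (c), completing the proof of Theorem 3. ∎

The last construction shows where the jump comes from. As calls grow larger, a decoy that specializes in $p$ labels needs a larger bias $\beta$ to compete with the hidden code. A bias cannot exceed one, and this limit is reached when $N$ is about $d^3/\gamma^4$. Lemma 1 shows that, beyond this point, no class of VC-dimension $d$ can keep winning by specializing.

## 4 CONCLUSION

We have shown that, whenever a large-margin output code exists over a class of bounded VC-dimension, an unmodified binary error minimizer can be boosted with a weak-learning cost logarithmic in the number of classes. The booster needs no knowledge of the good colorings. Random colorings of a few labels suffice for training, provided the votes are fitted afterwards. In the range covered by Theorem 3, no black-box reduction improves on the number and size of the calls by more than logarithmic factors.

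Several questions remain. The booster still spends $O(mk)$ operations per round on its weights, and we do not know how far this can be reduced. Our lower bounds use specially constructed classes, and require $d$ and $1/\gamma^2$ to be at least logarithmically large. Natural weak learners may generalize across labels from much smaller samples, which we have not tested experimentally.
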